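\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AF}{\mathcal{A}(\mathcal{F})}
\newcommand{\RS}{\mathcal{RS}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the core--support characterization of rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J\"arvinen and Radeleczki characterized the families of three-valued functions whose core--support pairs are exactly the
rough sets of a quasiorder, or of an equivalence. We give a short, self-contained proof of both characterizations for
universes of any cardinality. A maximal two-colouring turns a function into a set, and a join of two functions turns a set
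into a function. We also show that, for equivalences, one of their three conditions can be omitted.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawl82}, a subset $X$ of a universe $U$ is described by a lower approximation
$X^\DOWN$ and an upper approximation $X^\UP$. These are computed from an equivalence on $U$ or, more generally, from a
quasiorder. We write $\RS$ for the set of all pairs $(X^\DOWN,X^\UP)$. A function from $U$ to the chain
$\mathbf{3}=\{0<u<1\}$ is also described by two nested sets: its core, where it equals $1$, and its support, where it is
nonzero. For $\F\subseteq\mathbf{3}^U$, we write $\AF$ for the set of core--support pairs of the members of $\F$.

J.~J\"arvinen and S.~Radeleczki \cite[Thm.~5.7]{JR21} proved that $\AF=\RS$ for some quasiorder on $U$ if and only if $\F$
is a complete polarity sublattice of $\mathbf{3}^U$ satisfying three conditions (C1)--(C3), which we recall in
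Section~\ref{sec:main}. For equivalences, $\F$ must also be a {\L}ukasiewicz subalgebra \cite[Thm.~5.9]{JR21}.
Their proof, the only one known to us, rests on four earlier results about the rough sets of a quasiorder.
\begin{enumerate}[(i)]
\item $\RS$ is closed under arbitrary coordinatewise unions and intersections \cite[Thm.~3.2]{JRV09}. This is proved by two
separate constructions, each using A.~H.~Stone's theorem on partitions into cofinal subsets \cite{Stone68}.
\item There is an explicit description of the pairs in $\RS$. It is deduced from (i) in \cite[Prop.~4.2]{JPR13}; see
\cite{NU13} for an analogous result obtained independently.
\item The completely join-irreducible elements of $\RS$ can be listed, and every rough set is a join of them
\cite[Thm.~5.2]{JRV09}.
\item $\RS$ is a three-valued {\L}ukasiewicz algebra exactly when the quasiorder is symmetric \cite[Prop.~4.5]{JR11}.
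\end{enumerate}

The proof given here assumes none of these results, nor Stone's theorem, nor any lemma of \cite{JR21}. Its only outside tool
is Zorn's lemma. There are two main simplifications. First, we prove (ii) directly by a single colouring argument, after which
(i) is immediate. Second, we obtain any given rough set at once as the join of two members of $\F$, one controlled by (C2) and
the other by (C3). Thus (iii) is not needed, and neither is the matching of join-irreducible rough sets with members of $\F$.
A few lines then take the place of (iv), and we observe that (C3) is automatic in the {\L}ukasiewicz case.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:colour} contains the colouring argument. Both
characterizations are proved in Section~\ref{sec:main}. The closing remarks relate the individual steps to earlier work.

\section{Three-valued functions and quasiorders} \label{sec:prelim}

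Let $U$ be any set, and write $X^c=U\setminus X$. The \emph{core} and the \emph{support} of $f\in\mathbf{3}^U$ are
\[ C(f)=\{x\in U\mid f(x)=1\} \quad\text{and}\quad S(f)=\{x\in U\mid f(x)\neq 0\}. \]
We call $(C(f),S(f))$ the \emph{pair of $f$}. Each $(A,B)$ with $A\subseteq B\subseteq U$ is the pair of exactly one function.
Joins and meets in $\mathbf{3}^U$ are pointwise, so both $C$ and $S$ take arbitrary joins to unions and arbitrary meets to
intersections. The \emph{polarity} $\sim$ exchanges the values $0$ and $1$ and fixes $u$. The \emph{possibility operator}
$\triangledown$ replaces the value $u$ by $1$. On pairs, they act by
\[ {\sim}(A,B)=(B^c,A^c) \quad\text{and}\quad {\triangledown}(A,B)=(B,B). \]
A family $\F\subseteq\mathbf{3}^U$ is a \emph{complete polarity sublattice} if it is closed under $\sim$ and under all joins
and meets, including the empty ones. If it is also closed under $\triangledown$, it is a
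\emph{complete {\L}ukasiewicz subalgebra}.

Let $\leq$ be a \emph{quasiorder} on $U$, that is, a reflexive and transitive relation. Put $[x)=\{y\mid x\leq y\}$ and
$(x]=\{y\mid y\leq x\}$. An element $x$ is a \emph{singleton} if $[x)=\{x\}$. A set $A$ is an \emph{up-set} if
$[x)\subseteq A$ for all $x\in A$. \emph{Down-sets} are defined dually, and they are the complements of the up-sets.
The \emph{rough set} of $X\subseteq U$ is $(X^\DOWN,X^\UP)$, where
\[ X^\DOWN=\{x\in U\mid [x)\subseteq X\} \quad\text{and}\quad
   X^\UP=\{x\in U\mid [x)\cap X\neq\emptyset\}=\bigcup_{x\in X}(x]. \]
Thus $X^\DOWN$ is the greatest up-set contained in $X$, and $X^\UP$ is the least down-set containing $X$.

A family $\F\subseteq\mathbf{3}^U$ defines a quasiorder on $U$ by
\[ x\leq_\F y \iff \text{for all $f\in\F$, \ $x\in C(f)$ implies $y\in C(f)$.} \]
The next lemma is an instance of the correspondence of Alexandrov \cite{Alex37} and Birkhoff \cite{Birk37}; compare
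\cite[Section~4]{JR21}.

\begin{lemma} \label{lem:cores}
Let $\F$ be a complete polarity sublattice of $\mathbf{3}^U$. The cores of the members of $\F$ are exactly the up-sets of
$\leq_\F$, and their supports are exactly the down-sets.
\end{lemma}

\begin{proof}
By the definition of $\leq_\F$, every core is an up-set, and $[x)$ is the intersection of the cores containing $x$. The cores
are closed under intersections and unions, so every up-set $A=\bigcup_{x\in A}[x)$ is a core. Since $\F$ is closed under
$\sim$, the supports are exactly the complements of the cores. \qed
\end{proof}

\section{Rough sets obtained from two-colourings} \label{sec:colour}

We now prove the description of rough sets stated in \cite[Prop.~4.2]{JPR13}, without using any lattice structure on $\RS$.

\begin{proposition} \label{prop:pairs}
Let $\leq$ be a quasiorder on $U$ and let $A\subseteq B\subseteq U$. Then $(A,B)\in\RS$ if and only if $A$ is an up-set,
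$B$ is a down-set, and $B\setminus A$ contains no singleton.
\end{proposition}

\begin{proof}
The conditions are necessary: $X^\DOWN$ is an up-set, $X^\UP$ is a down-set, and for $x\in X^\UP\setminus X^\DOWN$ the set
$[x)$ meets both $X$ and $X^c$.

Conversely, assume the conditions. Colour $A$ black and $B^c$ white. Call an extension of this partial colouring \emph{good}
if, for every coloured $x\in B\setminus A$, some element of $[x)$ has the colour opposite to that of $x$. The initial colouring
is good, and so is the union of a nonempty chain of good colourings. By Zorn's lemma, there is a maximal good colouring.

Suppose that it leaves some $x_0$ uncoloured. Then all of $[x_0)$ is uncoloured, since otherwise we could give $x_0$ the colour
opposite to that of an element of $[x_0)$. In particular, $[x_0)\subseteq B\setminus A$. Choose a finite or infinite sequence
$x_0\leq x_1\leq x_2\leq\cdots$ of distinct elements, stopping only if it cannot be continued, and colour its terms alternately
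black and white. A term $x_i$ that is not last has the oppositely coloured $x_{i+1}$ in $[x_i)$. If there is a last term $x_n$,
then $[x_n)\subseteq\{x_0,\dots,x_n\}$. As $x_n$ is not a singleton, we have $x_n\leq x_k\leq x_{n-1}$ for some $k<n$, so the
oppositely coloured $x_{n-1}$ lies in $[x_n)$. The enlarged colouring is therefore good, contrary to maximality.

Hence all of $U$ is coloured. The set $[x)$ is entirely black if $x\in A$ and entirely white if $x\in B^c$, because $A$ and
$B^c$ are up-sets. It contains both colours if $x\in B\setminus A$. So $(A,B)$ is the rough set of the set of black
elements. \qed
\end{proof}

\section{Rough sets as core--support pairs} \label{sec:main}

Let $\F$ be a complete polarity sublattice of $\mathbf{3}^U$. For $x\in U$ and $f\in\F$, the functions
\[ f_x=\bigwedge\{h\in\F\mid x\in S(h)\} \quad\text{and}\quad f_\Theta=\bigwedge\{h\in\F\mid C(h)=C(f)\} \]
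belong to $\F$, and $C(f_\Theta)=C(f)$. The notation is that of \cite{JR21}; note that $f_x$ depends only on $x$ and $\F$.
The conditions of J\"arvinen and Radeleczki are the following.
\begin{enumerate}[({C}1)]
\item For all $f\in\F$, the set $S(f)\setminus C(f)$ contains no singleton of $\leq_\F$.
\item For all $x\in U$, \ $C(f_x)\subseteq\{x\}$.
\item For all $f,g\in\F$, if $C(f)\subseteq S(g)$, then $S(f_\Theta)\subseteq S(g)$.
\end{enumerate}

\begin{theorem}[{\cite[Thm.~5.7]{JR21}}] \label{thm:quasiorder}
Let $\F\subseteq\mathbf{3}^U$. There is a quasiorder on $U$ with $\AF=\RS$ if and only if $\F$ is a complete polarity
sublattice of $\mathbf{3}^U$ and {\rm (C1)--(C3)} hold.
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $\AF=\RS$ for a quasiorder $\leq$. By Proposition~\ref{prop:pairs}, $f\in\F$ if and only if $C(f)$ is an
up-set, $S(f)$ is a down-set, and $f$ takes only the values $0$ and $1$ at singletons. The set of such functions is closed under
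joins, meets and $\sim$, so $\F$ is a complete polarity sublattice. Its cores are the sets $X^\DOWN$, that is, the up-sets of
$\leq$. The least of these containing $x$ is $[x)$, so $\leq_\F$ equals $\leq$, and (C1) follows.

The function whose pair is $(\{x\}^\DOWN,\{x\}^\UP)$ occurs in the meet defining $f_x$. Hence
$C(f_x)\subseteq\{x\}^\DOWN\subseteq\{x\}$, which is (C2).

Let $f,g\in\F$ and $A=C(f)\subseteq S(g)$. The rough set of the up-set $A$ is $(A,A^\UP)$, and the function with this pair occurs
in the meet defining $f_\Theta$. Since $S(g)$ is a down-set containing $A$, we get
$S(f_\Theta)\subseteq A^\UP\subseteq S(g)$, which is (C3).

\smallskip

($\Leftarrow$) We use the quasiorder $\leq_\F$. By Lemma~\ref{lem:cores} and (C1), the pair of each $f\in\F$ satisfies the
conditions of Proposition~\ref{prop:pairs}. Thus $\AF\subseteq\RS$.

For the reverse inclusion, let $X\subseteq U$. By Lemma~\ref{lem:cores}, there is $f\in\F$ with $C(f)=X^\DOWN$. Put
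\[ g=\bigvee_{x\in X}f_x\in\F. \]
By the same lemma, $S(f_x)$ is the intersection of the down-sets containing $x$, namely $(x]$. Hence
$S(g)=X^\UP\supseteq C(f)$, and (C3) gives $S(f_\Theta)\subseteq X^\UP$. By (C2), the up-set $C(g)=\bigcup_{x\in X}C(f_x)$ is
contained in $X$, and so in $X^\DOWN$. Therefore the pair of $f_\Theta\vee g\in\F$ is
\[ \big(X^\DOWN\cup C(g),\ S(f_\Theta)\cup X^\UP\big)=(X^\DOWN,X^\UP). \]
Thus $\RS\subseteq\AF$. \qed
\end{proof}

We turn to equivalences. That (a) and (b) below are equivalent is \cite[Thm.~5.9]{JR21}.

\begin{theorem} \label{thm:equivalence}
For $\F\subseteq\mathbf{3}^U$, the following are equivalent.
\begin{enumerate}[\rm (a)]
\item There is an equivalence on $U$ with $\AF=\RS$.
\item $\F$ is a complete {\L}ukasiewicz subalgebra of $\mathbf{3}^U$ and {\rm (C1)--(C3)} hold.
\item $\F$ is a complete {\L}ukasiewicz subalgebra of $\mathbf{3}^U$ and {\rm (C1)} and {\rm (C2)} hold.
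\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): By Theorem~\ref{thm:quasiorder}, only closure under $\triangledown$ needs proof. For an equivalence, the
down-set $X^\UP$ is also an up-set, so $\triangledown(X^\DOWN,X^\UP)=(X^\UP,X^\UP)$ is the rough set of $X^\UP$.

(b)$\Rightarrow$(a): By Theorem~\ref{thm:quasiorder}, $\AF=\RS$ for a quasiorder $\leq$. Each $(x]=\{x\}^\UP$ is the support of
some $f\in\F$. It is then the core of $\triangledown f\in\F$, and hence an up-set. So $x\leq y$ implies $y\in(x]$, that is,
$y\leq x$.

(b)$\Leftrightarrow$(c): If $\F$ is a complete {\L}ukasiewicz subalgebra and $f\in\F$, then ${\sim}{\triangledown}{\sim}f\in\F$
has the pair $(C(f),C(f))$. Hence $S(f_\Theta)\subseteq C(f)$, and (C3) holds. \qed
\end{proof}

\begin{example}
A variant of \cite[Example~5.8(a)]{JR21} shows that (C3) cannot be omitted from Theorem~\ref{thm:quasiorder}. Let
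$U=\{a,b,c,d\}$, and write $\langle s,t\rangle$ for the function equal to $s$ on $\{a,b\}$ and to $t$ on $\{c,d\}$. The seven
such functions other than $\langle 0,1\rangle$ and $\langle 1,0\rangle$ form a complete polarity sublattice $\F$.
Condition (C1) holds because $\leq_\F$ has no singletons, and (C2) holds because $\langle u,u\rangle\in\F$ forces
$C(f_x)=\emptyset$. For $f=\langle 1,u\rangle$ and $g=\langle u,0\rangle$, however, $C(f)=S(g)=\{a,b\}$, while $f_\Theta=f$ has
support $U$.
\end{example}

\section*{Concluding remarks}

The colouring argument is the only step that uses the axiom of choice. Its case $(A,B)=(\emptyset,U)$ says that a quasiordered
set without singletons splits into two cofinal subsets, which is the two-part case of Stone's theorem \cite{Stone68} for
quasiorders. Any proof of Theorem~\ref{thm:quasiorder} must yield this splitting. Indeed, if there are no singletons, then
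$(\emptyset,U)$ is the coordinatewise union of the rough sets of the one-element sets. The theorem makes it the rough set of
some $X$, and then $X$ and $X^c$ are both cofinal.

Taking a maximal partial splitting and extending it along a sequence is a familiar method in partition problems; see, for
example, the maximal good pairs of D.~T.~Soukup and L.~Soukup \cite[Thm.~4.3 and Cor.~4.6]{SS13}. The saving here comes from
colouring $A$ and $B^c$ in advance, so that the same argument produces a set with both approximations prescribed.

In the proof of Theorem~\ref{thm:quasiorder}, the test sets $\{x\}$ and $C(f)$ for (C2) and (C3) are those of
\cite[Prop.~5.5]{JR21}. The closest antecedents of the join $f_\Theta\vee g$ are the decompositions of a rough set into pairs
$(\emptyset,\{x\}^\UP)$ and $([x),[x)^\UP)$ in \cite[Prop.~4.2]{JPR13} and \cite[Thm.~5.6]{JR21}. We avoid identifying such
pieces exactly: it is enough that each of $f_\Theta$ and $g$ has one correct coordinate and that its other coordinate is not
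too large.

\end{document}
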